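# Polylogarithmic relaxation orders for $\mathcal D$-stability analysis with fixed numbers of parameters and moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Piga and Benavoli use Lasserre's hierarchy to bound the worst-case probability that an uncertain polynomial matrix has an eigenvalue outside a region $\mathcal D$. They prove asymptotic convergence under a compactness assumption and an interior point assumption. The best general rates for this hierarchy require an order that is a power of the inverse accuracy. We obtain polylogarithmic orders, assuming that the number of uncertain parameters is fixed and that the description of the uncertainty set contains a ball constraint.

In the deterministic case, the unmodified relaxation is exact at an order polynomial in the size of the data and in $\log(1/\delta)$, where $\delta$ is the stability margin. An order proportional to $\log(1/\delta)$ can be necessary. For rational data, we obtain a necessary and sufficient LMI test of polynomial size.

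In the probabilistic case, with the number of moment constraints also fixed, a modified hierarchy computes the worst-case probability to $k$ bits at an order polynomial in $k$. The original hierarchy can need an order proportional to $2^{k/2}$. The instability region may be unbounded, and the moments may lie on the boundary of the moment set. Both upper bounds follow from a new degree bound for sum-of-squares certificates of infeasibility.

## 1 Introduction

### 1.1 Motivations

Take the scalar system
$$\dot x=-(4\delta+\rho_1\rho_2)\,x,\qquad \rho_1\ge0,\quad \rho_2\ge0,\quad \rho_1^2+\rho_2^2\le1 .$$
It is robustly stable for every $\delta>0$. As $\delta$ decreases, how large must a semidefinite relaxation be in order to prove this? The question arises whenever a stability radius is computed by bisection, since the last steps concern barely stable systems. A similar question arises when a small probability of instability has to be certified to many digits.

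If the order grows like a power of $1/\delta$, each further digit multiplies the size of the relaxation by a constant. We show that, in fixed dimension, the size need only grow polynomially with the number of digits.

### 1.2 Contribution

Piga and Benavoli [1] express the worst-case probability of instability $\overline p$ as the value of a moment problem, and relax it to semidefinite programs (SDPs) with values $\overline p^{\,\tau}$. They prove that $\overline p^{\,\tau}\to\overline p$ when the constraints satisfy Putinar's compactness condition and the moment vector is an interior point. Their support set is unbounded whenever the instability region is, as it is for Hurwitz and Schur stability.

We assume only that a ball constraint is among the constraints on the parameters, and we prove the following.

1. **Deterministic analysis (Theorem 2).** For data of size $N$ with stability margin $\delta$, the relaxation of [1] is exact as soon as $\tau\ge(N+\log(1/\delta))^C$. The exponent $C$ depends only on the number of parameters. For rational data of size $N$, the order $N^C$ suffices whatever the margin, and the relaxation can be replaced by a linear matrix inequality (LMI) of polynomial size.
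2. **Probabilistic analysis (Theorem 3).** A modified hierarchy, solved by bisection, gives upper bounds on $\overline p$ with error at most $\exp(-c\tau^{1/C})$ for large $\tau$. This holds for every feasible moment vector. Here $C$ depends only on the numbers of parameters and moments, and $c>0$ depends on the data. For rational data, the order $(N+k)^C$ gives accuracy $2^{-k}$.
3. **Limits (Propositions 1 and 2).** In the first result, the dependence on $\delta$ cannot be reduced below $\log(1/\delta)$. In the second, a modification is necessary, because the error of the original hierarchy can be at least a constant times $\tau^{-2}$.

The main tool is Theorem 1. In fixed dimension, a polynomial system that contains a ball constraint and is infeasible with margin $\delta$ has a Putinar-type refutation of degree polynomial in its size and in $\log(1/\delta)$.

### 1.3 Related works

The relaxations in [1] rest on the work of Lasserre [2] and Putinar [3]. Degree bounds for Putinar's theorem are given in [4, 5, 6, 7], and rates for generalized moment problems in [8]. The recent announcement [9], which comes with formal proofs, determines the worst-case error for polynomial optimization. It is $\Theta(\log^4\tau/\tau^2)$ in general and $\Theta(\tau^{-4})$ under the linear independence constraint qualification. All these bounds require a degree that is at least a power of the inverse margin. The lower bounds of [9] do not apply to Theorem 1, because in a refutation the inequality on the objective also receives a multiplier.

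Searching for refutations by semidefinite programming is due to Parrilo [10]. If products of constraints are allowed, Lombardi, Perrucci and Roy [11] bound the degree independently of the coefficients by a tower of five exponentials. Even in fixed dimension, their bound is triply exponential in a power of the degree. The relaxation of [1] does not use such products, and Proposition 1 shows that it admits no bound independent of the coefficients.

Exact LMI tests of robust stability are known for a single parameter [12, 13]. For any fixed number of parameters, polynomial-time decidability follows from quantifier elimination [14, 15]. What we add is that semidefinite relaxations written directly from the data are exact at polynomial size. We know of no earlier bound of the kind given in Theorem 1 for arbitrary fixed dimension.

The geometric part of our proof follows known ideas. We use projection by discriminants [14], coverings by a logarithmic number of analytic charts as in Yomdin [16], and the control of roots through omitted values as in Binyamini and Novikov [17]. The gain from denominators with geometrically spaced zeros goes back to Newman [18]. The new step is a low-degree sum-of-squares proof that the charts cover the ball.

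Proposition 1 is a quantitative form of the semiordering obstruction of Jacobi and Prestel [19]; see [20] for a related example. Proposition 2 adapts an argument of Stengle [21].

### 1.4 Paper organization

Sections 2 and 3 fix the notation and recall the problem. Section 4 states the degree bound and derives the two stability theorems. Section 5 contains the examples that give lower bounds, and Section 6 concludes. The degree bound is proved in the appendix.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|E\|_1$ for the sum of the absolute values of the coefficients of a polynomial $E$. For real polynomials, $a\preceq b$ means that $b-a$ is a sum of squares (SOS). For a list $q=(q_i)$ of real polynomials, let
$$\mathcal Q_k(q)=\Big\{\sigma+\sum_i\sigma_iq_i:\ \sigma,\sigma_i\text{ SOS},\ \deg\sigma\le k,\ \deg(\sigma_iq_i)\le k\Big\},$$
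and let $\mathcal Q(q)=\bigcup_k\mathcal Q_k(q)$. Membership in $\mathcal Q_k(q)$ is an SDP feasibility problem. An equation $e=0$ is represented by the pair $\pm e$. Since
$$4be=(b+1)^2e+(b-1)^2(-e),\tag{1}$$
every multiple $be$ lies in $\mathcal Q_{2\deg(be)}(\pm e)$.

The open complex unit polydisc is $\mathbb D^n$. A holomorphic map is called *real* if it takes real values at real points.

## 3 Problem setting

### 3.1 Uncertainty description

Let $A(\rho)$ be a real $n_a\times n_a$ matrix whose entries are polynomials in $\rho\in\mathbb R^{n_\rho}$. The uncertainty set and the instability region are the nonempty sets
$$\Delta=\{\rho: g_i(\rho)\ge0,\ i\le n_g\},\qquad \mathcal D^c=\{\lambda\in\mathbb C: d_i(\lambda)\ge0,\ i\le n_d\}.$$
Here the $g_i$ are real polynomials in $\rho$, and the $d_i$ are real polynomials in $\lambda_{\rm re},\lambda_{\rm im}$. Throughout the paper we assume that
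$$g_1(\rho)=1-|\rho|^2.\tag{2}$$
For compact $\Delta$, this is arranged by rescaling $\rho$ and adding a redundant constraint.

Let $U$ be the set of $\rho\in\Delta$ for which $A(\rho)$ has an eigenvalue in $\mathcal D^c$. The matrix is *robustly $\mathcal D$-stable* if $U=\emptyset$. It has *margin* $\delta\in(0,1)$ if
$$\sigma_{\min}(A(\rho)-\lambda I)\ge\delta\quad\text{whenever all }g_i(\rho)\ge-\delta\text{ and all }d_i(\lambda)\ge-\delta .$$
Every robustly stable matrix has some margin. Otherwise there would be violating pairs $(\rho,\lambda)$ for a sequence $\delta\to0$. These pairs are bounded by (2), and a limit point would give an element of $U$.

Given polynomials $f_1=1,f_2,\dots,f_{n_f}$ and numbers $\mu_1=1,\mu_2,\dots,\mu_{n_f}$, put
$$\overline p=\sup\Big\{P(U):\ P\text{ a probability measure on }\Delta,\ \int f_i\,dP=\mu_i\text{ for all }i\Big\}.$$
We assume that at least one such measure exists. The *deterministic case* is $n_f=1$. In that case $\overline p=0$ if $A$ is robustly stable, and $\overline p=1$ otherwise.

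The data have *size* $N\ge2$ if $n_a,n_g,n_d$ and all degrees are at most $N$, and all coefficients and all $\mu_i$ have absolute value at most $2^N$. They are *rational of size $N$* if, in addition, these numbers are fractions whose numerators and denominators are at most $2^N$ in absolute value.

**Example 1.** The system of Section 1.1 corresponds to
$$A(\rho)=-4\delta-\rho_1\rho_2,\qquad g=(1-|\rho|^2,\rho_1,\rho_2),\qquad d_1=\lambda_{\rm re},$$
with $0<\delta<1$. Its size is bounded independently of $\delta$. The relaxed constraints imply $\rho_1\rho_2\ge-2\delta$, and hence $\lambda_{\rm re}-A(\rho)\ge\delta$. So it has margin $\delta$. ∎

### 3.2 The relaxations of Piga and Benavoli

Let $x\in\mathbb C^{n_a}$, and let $e$ be the list of real and imaginary parts of the entries of $(A(\rho)-\lambda I)x$. The relaxation of order $\tau$ in [1] is
$$\overline p^{\,\tau}=\sup\big\{L(|x|^2):\ L(f_i)=\mu_i\text{ for all }i,\ \ L\ge0\text{ on }\mathcal Q_{2\tau}(g,d,1-|x|^2,\pm e)\big\}.\tag{3}$$
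Here $L$ ranges over linear functionals on the real polynomials of degree at most $2\tau$ in $\rho$ and the real and imaginary parts of $\lambda$ and $x$. The order is always large enough for all constraints to have degree at most $2\tau$. The last condition in (3) says that the moment and localizing matrices are positive semidefinite. One has $\overline p\le\overline p^{\,\tau}\le1$.

## 4 Infeasibility certificates for $\mathcal D$-stability analysis

### 4.1 A degree bound

**Theorem 1.** *For every $n$ there is a constant $C$ with the following property. Let $N\ge2$, and let $q=(q_0,\dots,q_s)$ be real polynomials in $z\in\mathbb R^n$ with $q_0=b-|z|^2$ and $b\ge1$. Suppose that $s$ and all degrees are at most $N$, that all coefficients have absolute value at most $2^N$, and that*
$$\min_{0\le i\le s}q_i(z)\le-2^{-N}\qquad\text{for all }z\in\mathbb R^n.$$
*Then $-1\in\mathcal Q_{N^C}(q)$.*

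The proof is in the appendix. For rational coefficients, the margin hypothesis is automatic after a polynomial increase of $N$.

**Corollary 1.** *Let $q$ be as in Theorem 1, but without the margin hypothesis. Suppose that its coefficients are fractions with numerators and denominators at most $2^N$ in absolute value. If the system $q\ge0$ has no real solution, then $-1\in\mathcal Q_{N^C}(q)$, where $C$ depends only on $n$.*

*Proof.* Since $q_0$ tends to $-\infty$ at infinity, the maximum in
$$t^*=-\max_z\min_iq_i(z)\tag{4}$$
is attained, and $t^*>0$. The formula "there is $z$ with $q_i(z)\ge-t$ for all $i$" defines the half-line $[t^*,\infty)$.

In a fixed number of variables, quantifier elimination produces integer polynomials whose degrees and coefficient bit lengths are polynomial in the input parameters [14], [15, Chapters 11 and 14]. The endpoint $t^*$ is a root of a nonzero polynomial of this kind. Cauchy's bound on nonzero roots gives $t^*\ge2^{-N^{C'}}$, with $C'$ depending only on $n$. Now apply Theorem 1. ∎

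### 4.2 Checking deterministic $\mathcal D$-stability

Consider the polynomial identity
$$-|x|^2=S_0+\sum_ig_iS_i+\sum_id_iS_i'+\operatorname{Re}\big(x^*Z\,(A(\rho)-\lambda I)x\big).\tag{5}$$
The unknowns $S_i,S_i'$ are sums of squares of polynomials that are linear forms in $x_{\rm re},x_{\rm im}$. The unknown $Z$ is a complex matrix of polynomials in $\rho,\lambda_{\rm re},\lambda_{\rm im}$. A solution has *order* $\tau$ if all unknowns have degree at most $2\tau$ in $\rho,\lambda_{\rm re},\lambda_{\rm im}$. Finding such a solution is an LMI problem with $1+n_g+n_d$ blocks, each of order
$$2n_a\binom{n_\rho+2+\tau}{n_\rho+2}.$$

**Theorem 2.** *Consider the deterministic case under assumption (2). There is $C$, depending only on $n_\rho$, with the following property. Let $A$ be robustly $\mathcal D$-stable, and suppose that either*

*(a) the data have size $N$ and margin $\delta$, and $\tau\ge(N+\log(1/\delta))^C$; or*

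*(b) the data are rational of size $N$, and $\tau\ge N^C$.*

*Then $\overline p^{\,\tau}=0$, and (5) has a solution of order $\tau$. Conversely, each of these two conclusions, at any order, implies robust $\mathcal D$-stability.*

*Proof.* The converse follows from $\overline p\le\overline p^{\,\tau}$, and from evaluating (5) at a unit eigenvector for an eigenvalue in $\mathcal D^c$.

For the direct statement, put $\chi(\rho,\lambda)=\det(A(\rho)-\lambda I)$ and $a(\rho)=\sum_{i,j}A_{ij}(\rho)^2$. Define
$$B=\lceil1+2\|a\|_1\rceil,\qquad q_0=B-|\rho|^2-|\lambda|^2.\tag{6}$$
The list $q=(q_0,g,d,-|\chi|^2)$ has $n_\rho+2$ real variables, and the system $q\ge0$ is infeasible. Its degrees and the logarithm of its largest coefficient are polynomially bounded in $N$. In case (b), so are the bit lengths of its coefficients.

In case (a), at each point either some $g_i$ or $d_i$ is less than $-\delta$, or $|\chi|\ge\delta^{n_a}$. Hence $\min_iq_i\le-\delta^{2n_a}$ everywhere. Theorem 1 in case (a), and Corollary 1 in case (b), give
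$$-1\in\mathcal Q_k(q_0,g,d,-|\chi|^2),\tag{7}$$
with $k$ polynomial in $N+\log(1/\delta)$ and in $N$, respectively.

Multiply (7) by $|x|^2$. To obtain (5), it remains to write $q_0|x|^2$ and $-|\chi|^2|x|^2$ in the form of its right-hand side. For the second of these,
$$-|\chi|^2|x|^2=-x^*\,\overline\chi\operatorname{adj}(A-\lambda I)\,(A-\lambda I)x .$$
For the first,
$$q_0|x|^2=g_1|x|^2+(B-1-a)|x|^2+\big(a|x|^2-|Ax|^2\big)+\operatorname{Re}\big(x^*(A+\lambda I)^*(A-\lambda I)x\big).$$
The third term is a sum of squares of linear forms in $x$, by Lagrange's identity. For the second term, let $K=\lceil N\rceil$. Lemma 1(a) of the appendix gives $a\preceq\|a\|_1(1+|\rho|^{2K})$. Also, $1-|\rho|^{2K}$ is $g_1$ times an SOS. Thus $B-1-a\in\mathcal Q_{2K}(g_1)$.

This proves (5) at an order polynomial in $k$ and $N$. By (1), and after enlarging $C$, identity (5) shows that $-|x|^2\in\mathcal Q_{2\tau}(g,d,\pm e)$. Every feasible $L$ in (3) therefore has $L(|x|^2)\le0$, and so $\overline p^{\,\tau}=0$. ∎

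For fixed $n_\rho$ and rational data, (5) is thus a necessary and sufficient LMI condition for robust $\mathcal D$-stability. Its size is polynomial in the matrix dimension, the number of constraints, the degrees and the bit length.

### 4.3 Checking probabilistic $\mathcal D$-stability

We turn the inequality $\overline p<p$ into a statement of infeasibility. Let $m=n_f+1$. For $j=1,\dots,m$, introduce a parameter vector $\rho^j$, a complex number $\lambda^j$, a weight $\pi_j$ and an unstable weight $\nu_j$. Collect these $m(n_\rho+4)$ real variables in a vector $z$. With $B$ and $\chi$ as in the proof of Theorem 2, let $q^{(p)}$ be the list of constraints
$$
\begin{gathered}
m(B+2)-|z|^2\ge0,\qquad \nu_j\ge0,\qquad \pi_j-\nu_j\ge0,\qquad g_i(\rho^j)\ge0,\\
\nu_jd_i(\lambda^j)\ge0,\qquad-\nu_j|\chi(\rho^j,\lambda^j)|^2\ge0,\\
\sum_j\pi_jf_i(\rho^j)=\mu_i,\qquad\sum_j\nu_j-p\ge0 .
\end{gathered}\tag{8}
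$$
Define
$$\widehat p^{\,\tau}=\inf\big\{p\in\mathbb R:\ -1\in\mathcal Q_{2\tau}(q^{(p)})\big\},\tag{9}$$
with $\inf\emptyset=+\infty$. A certificate for $p$ yields one of the same degree for every larger threshold, because the last constraints differ by a positive constant. Hence (9) can be evaluated by bisection, with one SDP feasibility problem at each step.

**Theorem 3.** *Assume (2), and let $\mu$ be any feasible moment vector. Then $\widehat p^{\,\tau}\ge\widehat p^{\,\tau+1}\ge\overline p$. Moreover, there is $C$, depending only on $n_\rho$ and $n_f$, such that the following hold for every integer $k\ge1$.*

*(a) If the data are rational of size $N$ and $\tau\ge(N+k)^C$, then*
$$0\le\widehat p^{\,\tau}-\overline p\le2^{-k}.\tag{10}$$
*At these orders, for every fraction $p$ with numerator and denominator at most $2^{k+1}$ in absolute value, the SDP in (9) is feasible if and only if $\overline p<p$.*

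*(b) For real data of size $N$, (10) holds whenever $\tau\ge(N+c_0k)^C$, where $c_0$ depends on the data but not on $k$.*

*Proof.* We first show that (8) is feasible if and only if $p\le\overline p$. Let $X$ be the compact set defined by all constraints in (8) except the last.

At a point of $X$, the measure with weights $\pi_j$ at the points $\rho^j$ has moments $\mu$. If $\nu_j>0$, then $\rho^j\in U$. Hence $\sum_j\nu_j\le\overline p$.

Conversely, let $P$ be an admissible measure. The mean of the bounded Borel map $(f_2,\dots,f_{n_f},\mathbf 1_U)$ lies in the convex hull of its range [22]. By Carathéodory's theorem, there is a measure with $m$ atoms $\rho^j\in\Delta$ and weights $\pi_j\ge0$ that has the same moments and gives $U$ the same mass.

If $\rho^j\in U$, take $\nu_j=\pi_j$ and let $\lambda^j$ be an eigenvalue of $A(\rho^j)$ in $\mathcal D^c$. Otherwise take $\nu_j=0$ and $\lambda^j=0$. Since $|\lambda^j|^2\le a(\rho^j)\le B-1$, this is a point of $X$ with $\sum_j\nu_j=P(U)$. Therefore $\overline p=\max_X\sum_j\nu_j$, which proves the claim. The inequalities $\widehat p^{\,\tau}\ge\widehat p^{\,\tau+1}\ge\overline p$ follow.

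For (a), the number of variables in (8) depends only on $n_\rho$ and $n_f$. The number of constraints, the degrees and the bit lengths are polynomial in $N+k$. Corollary 1 gives the stated equivalence. Taking for $p$ the smallest multiple of $2^{-k}$ strictly greater than $\overline p$ gives (10).

For (b), let $t^*(p)$ be the number (4) for the list $q^{(p)}$. It is a semialgebraic function of $p$, and it is positive for $p>\overline p$. A semialgebraic function of one variable grows at most polynomially at infinity [23, Section 2.6]. Applied to $r\mapsto1/t^*(\overline p+1/r)$, this gives a constant $c_0\ge1$ such that
$$t^*(\overline p+2^{-k})\ge2^{-c_0k}\qquad\text{for all }k\ge1.$$
Theorem 1 with $p=\overline p+2^{-k}$ completes the proof. ∎

In particular, $\widehat p^{\,\tau}-\overline p\le\exp(-c\tau^{1/C})$ for large $\tau$, with $c>0$ depending on the data. For fixed $n_\rho,n_f$ and rational data, accuracy $2^{-k}$ requires $O(k)$ feasibility problems, each of size polynomial in $N+k$.

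## 5 Examples

### 5.1 A logarithmic order is necessary

**Proposition 1.** *For the deterministic problem of Example 1, $\overline p=0$, but $\overline p^{\,\tau}=1$ whenever $\delta\le2^{-64\tau-20}$.*

*Proof.* Let $s>0$ satisfy $s^2=16^{-16\tau-5}$, so that $\delta\le s^2$. For $\alpha\in\mathbb N_0^2$, define
$$m_\alpha=s^{\alpha_1+\alpha_2}16^{\alpha_1^2+\alpha_2^2},\qquad L(\rho^\alpha)=\epsilon_\alpha m_\alpha,$$
where $\epsilon_\alpha=-1$ if both entries of $\alpha$ are odd, and $\epsilon_\alpha=1$ otherwise. Then $L(1)=1$.

For $P=\sum_\alpha P_\alpha\rho^\alpha$ and $\gamma\in\mathbb N_0^2$, put $S_\gamma=\sum_\alpha P_\alpha^2m_{2\alpha+\gamma}$. We have
$$\frac{m_{\alpha+\alpha'+\gamma}}{\sqrt{m_{2\alpha+\gamma}\,m_{2\alpha'+\gamma}}}=16^{-|\alpha-\alpha'|^2},\qquad\sum_{\xi\in\mathbb Z^2\setminus\{0\}}16^{-|\xi|^2}<\frac13 .$$
Since $\epsilon_{2\alpha+\gamma}=\epsilon_\gamma$, diagonal dominance gives
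$$\tfrac23S_\gamma\le\epsilon_\gamma L(\rho^\gamma P^2)\le\tfrac43S_\gamma .$$
In particular, $L(P^2)$, $L(\rho_1P^2)$ and $L(\rho_2P^2)$ are nonnegative.

Suppose that $\deg P\le2\tau$. Then $S_{(2,0)}$ and $S_{(0,2)}$ are at most $s^216^{16\tau+4}S_0=S_0/16$, and $S_{(1,1)}\ge256s^2S_0$. It follows that
$$L\big((1-|\rho|^2)P^2\big)\ge0,\qquad L\big((-4\delta-\rho_1\rho_2)P^2\big)\ge0 .$$

Extend $L$ to the variables of (3) by substituting $\lambda=A(\rho)$ and $x=1$. This substitution at most doubles degrees. The resulting functional is feasible for (3) and has value $1$. ∎

### 5.2 The original probabilistic hierarchy can converge slowly

**Proposition 2.** *Let $A(\rho)=\rho^3$, $g=(1-\rho^2)$ and $d_1=\lambda_{\rm re}$, and prescribe the mean $\int\rho\,dP=-1/2$. Then $\overline p=1/2$, and*
$$\overline p^{\,\tau}-\overline p\ge\frac1{14400\,\tau^2}.$$

*Proof.* Here $U=[0,1]$. Markov's probability inequality applied to $\rho+1$ gives $\overline p\le1/2$. Equal masses at $-1$ and $0$ attain this bound.

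Let $k=6\tau$ and $\varepsilon=1/(200k^2)$. Suppose that
$$\rho+\varepsilon=\sigma_0+\sigma_1(1-\rho^2)+\sigma_2\rho^3$$
is a representation in $\mathcal Q_k(1-\rho^2,\rho^3)$. Then $H=\rho^2\sigma_2$ satisfies $\rho H\le\rho+\varepsilon$ on $[-1,1]$. Thus $H(0)=0$, $H(-2\varepsilon)\ge1/2$, and $0\le H\le2$ on $[\varepsilon,1]$.

Markov's inequality for polynomials gives $|H^{(j)}(\varepsilon)|\le2(4k^2)^j$. Expanding at $\varepsilon$, we obtain
$$|H(-2\varepsilon)-H(0)|\le4\big(e^{12\varepsilon k^2}-1\big)<\tfrac12,$$
which is a contradiction.

The cone $\mathcal Q_k(1-\rho^2,\rho^3)$ is closed, because the set defined by its generators has interior points [24]. Hence there is a functional $L$ that is nonnegative on this cone and has $L(\rho+\varepsilon)<0$. By Cauchy–Schwarz, $L(1)>0$. After normalizing $L$ and mixing it with evaluation at $0$, we may assume that $L(1)=1$ and $L(\rho)=-\varepsilon$.

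Extend $L$ by substituting $\lambda=\rho^3$ and $x=1$. Give it weight $p=1/(2(1-\varepsilon))$, and give weight $1-p$ to evaluation at $(\rho,\lambda,x)=(-1,0,0)$. The mixture is feasible for (3), and its value is $p\ge(1+\varepsilon)/2$. ∎

On this instance, accuracy $2^{-k}$ requires an order at least proportional to $2^{k/2}$ in (3). An order polynomial in $k$ suffices in (9).

## 6 Conclusions

With a fixed number of parameters and a ball constraint, the worst-case order needed by the deterministic test of [1] lies between $\log(1/\delta)$ and a power of $\log(1/\delta)$, up to constants, for data of bounded size. When the number of moments is also fixed, a threshold formulation gives stretched exponential convergence in the probabilistic case.

The exponent $C$ in our proof grows rapidly with the dimension, because discriminants are iterated. We have not determined its optimal value. Our bounds concern the degrees and dimensions of the SDPs, and we make no claim about their numerical conditioning.

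## Appendix: Proof of the degree bound

We cover the ball by charts on which the slightly shifted constraints have no complex zeros. On each chart, the negative of one shifted constraint has a holomorphic square root, and its Taylor polynomial gives a local refutation. The main task is to prove, by sums of squares of low degree, that the charts cover the ball.

A quantity is called *controlled* if it is at most $N^C$, where $C$ depends only on $n$. A *unit* is a polynomial $c+\sigma$, where $c>0$ is a constant and $\sigma$ is SOS. Products of units are units. If $t$ is SOS, then
$$t^K-1=(1+t+\dots+t^{K-1})(t-1),\tag{11}$$
and the first factor is a unit.

We also use the following form of Cauchy's estimates, obtained by restricting to complex lines. If $H$ is holomorphic and $|H|\le M$ on $r\mathbb D^n$, then its Taylor polynomial $H_k$ of total degree $k$ satisfies
$$|H-H_k|\le M2^{-k}\quad\text{on }\tfrac r2\mathbb D^n.\tag{12}$$

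### A.1 Three lemmas

**Lemma 1.** *Let $K\ge1$, and let $E$ be a real polynomial of degree at most $2K$ in $u\in\mathbb R^n$.*

*(a) We have $|u|^{2j}\preceq1+|u|^{2K}$ for $0\le j\le K$, and $\pm E\preceq\|E\|_1(1+|u|^{2K})$.*

*(b) If $|E|\le M$ on $2r\mathbb D^n$, then $\pm E\preceq2^nM(1+|u/r|^{2K})$.*

*Proof.* The polynomial $1+t^K-t^j$ is nonnegative for $t\ge0$. It therefore equals $\sigma_0(t)+t\sigma_1(t)$ with $\sigma_0,\sigma_1$ SOS. Substituting $t=|u|^2$ gives the first inequality.

A monomial of degree at most $2K$ is a product $u^\alpha u^{\alpha'}$ of two monomials of degree at most $K$, and $\pm u^\alpha u^{\alpha'}\preceq(u^{2\alpha}+u^{2\alpha'})/2$. If $u^\alpha$ has degree $j$, then $u^{2\alpha}\preceq|u|^{2j}$ by the multinomial formula. This proves (a).

Under the hypothesis of (b), Cauchy's estimates give $\|E(r\,\cdot)\|_1\le2^nM$. Apply (a) to $E(r\,\cdot)$. ∎

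**Lemma 2.** *Suppose that $-1\in\mathcal Q_k(G_1,\dots,G_J)$, and that $W_jG_j\in\mathcal Q_k(q)$ for units $W_j$ of degree at most $k$. Then $-1\in\mathcal Q_{(J+1)k}(q)$.*

*Proof.* Multiply the first representation by $W=\prod_jW_j$ and substitute the others. This gives $-W\in\mathcal Q_{(J+1)k}(q)$. Write $W=c+\sigma$, add $\sigma$, and divide by $c$. ∎

**Lemma 3.** *Let $H$ be holomorphic and zero-free on $r_0\mathbb D^n$, with $|H|\le12$. Let $0<\omega\le1/2$ and $0<\theta\le1$, and put*
$$r_1=\frac{r_0\,\theta}{8\log(13/\omega)}.$$
*Then $|H(v)-H(0)|\le\theta\max(|H(0)|,\omega)$ on $r_1\mathbb D^n$.*

*Proof.* Write $H=13e^{-G}$ with $G$ holomorphic and $\operatorname{Re}G>0$. Put $\gamma=\operatorname{Re}G(0)$, $\Gamma=\log(13/\omega)>3$ and $s=\theta/(8\Gamma)$. Carathéodory's inequality on complex lines gives
$$|G(v)-G(0)|\le\frac{2s\gamma}{1-s}\le4s\gamma\quad\text{on }r_1\mathbb D^n.$$
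Hence $|H(v)-H(0)|\le13e^{-\gamma}(e^{4s\gamma}-1)$.

If $\gamma\le\Gamma$, this is at most $(e^{\theta/2}-1)|H(0)|\le\theta|H(0)|$. If $\gamma\ge\Gamma$, it is at most $52s\gamma e^{-(1-4s)\gamma}$. This last expression decreases in $\gamma$ for $\gamma\ge3$, so it is at most $\omega(\theta/2)e^{\theta/2}\le\theta\omega$. ∎

### A.2 A certified covering

Let $F$ be a nonzero real polynomial in $n$ variables. An *$\eta$-chart for $F$* is a polynomial map $\Phi:\mathbb R^n\to\mathbb R^n$, with polynomial inverse $\Psi$, for which there is a real holomorphic map $\varphi:\mathbb D^n\to\mathbb C^n$ such that
$$F\circ\varphi\ne0,\qquad|\varphi|_\infty\le3,\qquad|\Phi-\varphi|_\infty\le\eta\qquad\text{at every point of }\mathbb D^n.$$
We call $\varphi$ a *companion* of $\Phi$. It need not be injective.

**Proposition 3.** *Let $R\ge2$ and $0<\eta\le1/2$, and suppose that $\deg F$, $R$ and $\log(1/\eta)$ are at most $N$. Then there is a family of $\eta$-charts $\Phi_j$ for $F$ such that*
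$$-1\in\mathcal Q_k\big(1-|z|^2,\ (R^2|\Psi_j(z)|^2-1)_j\big).\tag{13}$$
*The number of charts, the degrees of all $\Phi_j$ and $\Psi_j$, and $k$ are controlled.*

*Proof.* We use induction on $n$. For $n=0$ there is one chart, and $R^2|\Psi|^2-1=-1$. Now let $n\ge1$, and write $z=(z',y)$.

**Step 1: projection and parameters.** Replace $F$ by the squarefree part of $(y^2-4)F$. This can only enlarge its complex zero set. Let $m$ be its degree in $y$, so that $2\le m\le N+2$. The resultant $F'=\operatorname{Res}_y(F,\partial_yF)$ is a nonzero polynomial in $z'$ of controlled degree. Wherever $F'(z')\ne0$, the polynomial $F(z',\cdot)$ has degree $m$ and $m$ distinct roots.

By Montel's theorem, the holomorphic functions on the unit disc that omit $2$ and $-2$ are equicontinuous at $0$ in the spherical metric. Hence there is an absolute constant $r_0\in(0,1)$ such that every such function $\zeta$ satisfies, on the disc of radius $r_0$,
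$$|\zeta|\le6\ \text{ if }|\zeta(0)|\le5,\qquad|\zeta|\ge4\ \text{ if }|\zeta(0)|>5.\tag{14}$$
By restriction to complex lines, the same statement holds on polydiscs. Set
$$\omega=\frac\eta{4m},\qquad\theta=\frac{2^{-n-16}}R,\qquad r_1=\frac{r_0\theta}{8\log(13/\omega)},\qquad R'=\frac{2R}{r_1}.$$
The number $R'$ is controlled. Apply the induction hypothesis to $F'$, $R'$ and $\eta$. In Steps 2–5 we fix one of the resulting charts $\Phi'$, with inverse $\Psi'$ and companion $\varphi'$, and denote its variable by $v$.

**Step 2: motion of the roots.** The polydisc $\mathbb D^{n-1}$ is simply connected. The roots of $F(\varphi'(v),\cdot)$ are therefore $m$ holomorphic functions $\zeta(v)$, no two of which agree at any point. Two of them are the constants $\pm2$, so all of them satisfy (14). The operation $\zeta^*(v)=\overline{\zeta(\bar v)}$ permutes the roots. Call a root *near* if $|\zeta(0)|\le5$.

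For a function $H$, write $[H]=H-H(0)$. Lemma 3 shows that any two near roots satisfy
$$|[\zeta]-[\zeta']|\le\theta\max(|\zeta(0)-\zeta'(0)|,\omega)\quad\text{on }r_1\mathbb D^{n-1}.\tag{15}$$

For $a\in[-2,2]$, put
$$\ell(a)=\min_\zeta|a-\zeta(0)|\le2,\qquad r(a)=\max(\ell(a),\omega).$$
Choose a root $\zeta_a$ attaining the minimum. Then $\zeta_a^*$ also attains it, and both roots are near. Define the real holomorphic function
$$c_a=a+\tfrac12\big([\zeta_a]+[\zeta_a^*]\big).$$
It satisfies $|c_a|\le14$ on $r_0\mathbb D^{n-1}$, and $c_{\pm2}\equiv\pm2$.

For any near root $\zeta$, both $\zeta_a(0)$ and $\zeta_a^*(0)$ are within $2|a-\zeta(0)|$ of $\zeta(0)$. So (15) gives
$$|[c_a]-[\zeta]|\le\theta\max(2|a-\zeta(0)|,\omega)\quad\text{on }r_1\mathbb D^{n-1}.\tag{16}$$
Taking for $\zeta$ the closer of the constant roots $\pm2$ gives $|[c_a]|\le4\theta$. Applying (16) at $a'\in[-2,2]$ with the roots $\zeta_a$ and $\zeta_a^*$, and averaging, gives
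$$|[c_{a'}]-[c_a]|\le2\theta\big(|a'-a|+r(a)\big)\quad\text{on }r_1\mathbb D^{n-1}.\tag{17}$$

Suppose that $\ell(a)\ge\omega$, $v\in r_1\mathbb D^{n-1}$ and $|u_n|<1$. Put $y=c_a(v)+r(a)u_n/4$. Then
$$|y|\le3\qquad\text{and}\qquad F(\varphi'(v),y)\ne0.\tag{18}$$
Indeed, $|y|\le2+4\theta+1/2$. By (14), $y$ therefore differs from every root that is not near. For a near root, (16) gives
$$|y-\zeta(v)|\ge(1-2\theta-\tfrac14)|a-\zeta(0)|>0.$$

**Step 3: a graded grid.** Let $I=\int_{-2}^2da/r(a)$. Bounding $1/r(a)$ by the sum over the roots of $1/\max(|a-\operatorname{Re}\zeta(0)|,\omega)$, we get
$$2\le I\le m\big(2+2\log(2/\omega)\big).$$
Thus $J=\lceil32RI\rceil$ is controlled. Choose $-2=a_0<\dots<a_J=2$ so that each subinterval contributes $I/J$ to the integral. Note that $1/(64R)\le I/J\le1/(32R)$.

Since $r$ is $1$-Lipschitz, $\log r$ varies by at most $I/J<\log2$ on each subinterval. Hence the lengths $h_i=a_{i+1}-a_i$ satisfy
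$$\frac{r(a_i)}{128R}\le h_i\le\frac{r(a_i)}{16R}.\tag{19}$$

By (12), each $c_{a_i}$ has a real Taylor polynomial $P_i$ of controlled degree such that $|P_i-c_{a_i}|\le\theta\omega$ on $r_1\mathbb D^{n-1}$. We have $P_0=-2$ and $P_J=2$. For $0\le i<J$, put $b_i=(P_{i+1}-P_i)/h_i$. By (17) and (19), on $r_1\mathbb D^{n-1}$,
$$|b_i-1|\le\frac{2\theta(h_i+r(a_i)+\omega)}{h_i}\le2^{-n-6},\qquad\text{and so}\qquad|b_i^4-1|\le2^{-n-2}.\tag{20}$$

**Step 4: the charts.** For $0\le i<J$, define
$$\Phi_i(u',u_n)=\Big(\Phi'(r_1u'),\ P_i(r_1u')+\frac{r(a_i)}4u_n\Big).$$
Its inverse is the polynomial map
$$\Psi_i(z',y)=\Big(\frac v{r_1},\ \frac{4(y-P_i(v))}{r(a_i)}\Big),\qquad v=\Psi'(z').$$
Both maps have controlled degree.

If $\ell(a_i)\ge\omega$, then by (18) a companion of $\Phi_i$ is
$$\big(\varphi'(r_1u'),\ c_{a_i}(r_1u')+r(a_i)u_n/4\big).$$

Suppose instead that $\ell(a_i)<\omega$. The set where $\ell<\omega$ has length at most $2m\omega$. So there is $a'\in[-2,2]$ with $|a'-a_i|\le3m\omega$ and $\ell(a')\ge\omega$. Consider the map $(\varphi'(r_1u'),c_{a'}(r_1u'))$. By (18), it is bounded by $3$ and avoids the zeros of $F$. By (17), its last coordinate differs from that of $\Phi_i$ by at most
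$$\theta\omega+\omega/4+3m\omega+2\theta(3m\omega+\omega)\le4m\omega=\eta .$$
It is therefore a companion. In both cases, $\Phi_i$ is an $\eta$-chart.

**Step 5: elimination of $y$ from the certificate.** We work with polynomials in $(v,y)$. Put
$$t=\frac{R^2|v|^2}{r_1^2},\qquad Y_i=y-P_i(v),\qquad w_i=\frac{Y_i}{h_i}.$$
In these variables, the polynomial $R^2|\Psi_i|^2-1$ is
$$G_i=t+\Big(\frac{4Rh_i}{r(a_i)}\Big)^2w_i^2-1 .$$
Let $\mathcal M=\mathcal Q(1-y^2,G_0,\dots,G_{J-1})$. We show that a unit times $4t-1$ belongs to $\mathcal M$.

Set $\kappa=\omega/(128R)$ and $\Lambda=5\kappa^{-4}$. By (19), $\kappa\le h_i\le1$. Choose a controlled integer $K\ge1$ such that $2K\ge\deg b_i^4$ for all $i$ and $2^K\ge4J\Lambda$. Put $T=(2t)^K$.

Lemma 1(a) gives $2t\preceq1+T$. Together with (19), this yields
$$16G_i\preceq w_i^2-8+8T.\tag{21}$$
Since $R\ge2$, we have $|2v/r_1|^{2K}\preceq T$. Lemma 1(b) and (20) therefore give
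$$\pm(b_i-1)\preceq\tfrac14(1+T),\qquad b_i^4-1\preceq\tfrac14(1+T).\tag{22}$$

For $0\le i\le J$, introduce the units $D_i=Y_i^2+\kappa^2$ and the rational functions $s_i=Y_i/D_i$. Since $Y_i-Y_{i+1}=h_ib_i$, direct computation gives
$$D_iD_{i+1}(s_{i+1}-s_i)=(Y_i-Y_{i+1})(Y_iY_{i+1}-\kappa^2)=h_i^3E_i,\tag{23}$$
where
$$E_i=b_iw_i^2-b_i^2w_i-(\kappa/h_i)^2b_i .$$
From (22) and $b_i^2w_i\preceq w_i^2/4+b_i^4$, we obtain
$$E_i\succeq\Big(\frac34-\frac T4\Big)w_i^2-\frac{w_i^2}4-2\Big(\frac54+\frac T4\Big).$$
By (21), it follows that
$$E_i+5T(1+w_i^2)\succeq\tfrac12(w_i^2-8+8T)\succeq8G_i .$$
Also, $D_iD_{i+1}\succeq\kappa^4(1+w_i^2)$. Combining these facts with (23) shows that
$$D_iD_{i+1}(s_{i+1}-s_i+\Lambda T)\succeq8h_i^3G_i .$$

Let $W=\prod_{i=0}^JD_i$. Multiply the last inequality by the SOS polynomial $W/(D_iD_{i+1})$ and sum over $i$. The sum telescopes, and we get
$$W(s_J-s_0+J\Lambda T)\in\mathcal M.\tag{24}$$

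At the two ends of the grid, $Y_0=y+2$ and $Y_J=y-2$. For $y\in[-1,1]$,
$$D_0D_J(s_0-s_J)=4(4+\kappa^2-y^2)\ge12,\qquad D_0D_J=(y^2+4+\kappa^2)^2-16y^2\le36 .$$
So the univariate quartic $D_0D_J(s_0-s_J-1/4)$ is nonnegative on $[-1,1]$. By the Markov–Lukács theorem, it belongs to $\mathcal Q_4(1-y^2)$. Multiplying it by $W/(D_0D_J)$ and adding (24) gives
$$W(J\Lambda T-\tfrac14)\in\mathcal M.$$

Finally, $(4t)^K=2^KT\succeq4J\Lambda T$. Hence $W((4t)^K-1)\in\mathcal M$. By (11), this polynomial is a unit times $4t-1=R'^2|v|^2-1$. All degrees in this step are bounded by a polynomial in $J$, $K$ and $\max_i\deg P_i$, so they are controlled.

**Step 6: conclusion.** Take the charts of Step 4 for all the base charts $\Phi'$. Their total number is controlled. Let $q$ be the corresponding list of generators in (13).

Both $1-y^2$ and $1-|z'|^2$ belong to $\mathcal Q_2(1-|z|^2)$. Substitute $v=\Psi'(z')$ in Step 5. For every base chart, this shows that a unit times $R'^2|\Psi'|^2-1$ belongs to $\mathcal Q(q)$, with controlled degrees.

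The induction hypothesis represents $-1$, in controlled degree, by $1-|z'|^2$ and the polynomials $R'^2|\Psi'|^2-1$. Lemma 2 now gives (13) with controlled $k$. ∎

### A.3 Proof of Theorem 1

Rescale $z$ by $\sqrt b$, divide $q_0$ by $b$, and replace $N$ by a fixed power of $N$. We may then assume that $q_0=1-|z|^2$. A negative constant among the $q_i$ gives the conclusion at once, and nonnegative constants can be discarded. Put $\delta=2^{-N}$ and
$$F=\prod_i(q_i+\delta/2).$$
This is a nonzero polynomial of controlled degree.

The gradients of the $q_i$ on $4\mathbb D^n$ have a bound whose logarithm is controlled. We can therefore choose $\eta\le1/2$, with $\log(1/\eta)$ controlled, such that every $\eta$-chart and its companion satisfy
$$|q_i\circ\Phi-q_i\circ\varphi|\le2^{-n-3}\delta\quad\text{on }\mathbb D^n\text{, for all }i.\tag{25}$$
Apply Proposition 3 to $F$, with this $\eta$ and with $R=4$.

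Fix one of the resulting charts. The point $\varphi(0)$ is real, so $q_i(\varphi(0))\le-\delta$ for some $i$. The function $-(q_i\circ\varphi+\delta/2)$ is real holomorphic, zero-free on $\mathbb D^n$, and positive at $0$. It therefore equals $H^2$ for a real holomorphic function $H$. Since $|\varphi|_\infty\le3$, the function $H$ has a bound whose logarithm is controlled.

By (12) and (25), there is a controlled $k$ for which the real polynomial
$$E=q_i\circ\Phi+\delta/2+H_k^2$$
satisfies $|E|\le2^{-n-2}\delta$ on $\frac12\mathbb D^n$. Choose a controlled $K\ge1$ with $2K\ge\deg E$. Lemma 1(b), with $r=1/4$, gives $E\preceq\frac\delta4(1+|4u|^{2K})$. Equivalently,
$$\frac\delta4\big(|4u|^{2K}-1\big)\succeq q_i\circ\Phi+H_k^2 .$$

Substitute $u=\Psi(z)$ and use (11). It follows that a unit times $16|\Psi|^2-1$ belongs to $\mathcal Q(q)$, with controlled degrees. This holds for every chart. Lemma 2, applied to the representation (13), gives $-1\in\mathcal Q_{N^C}(q)$. ∎
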